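# Quantum Deletion Filtering: A Minimal Infeasible Constraint Set from Õ(√m) Tests and Õ(m²) Gates

Claude

*Autonomous unpublished manuscript*

The deletion filter of Chinneck and Dravnieks isolates a minimal infeasible subset of $m$ constraints with $m$ feasibility tests. In the worst case, any classical method that sees the constraints only through such tests needs $\Omega(m)$ of them. We give a quantum algorithm that makes its tests in superposition and, with probability at least $9/10$, returns exactly the set that the deletion filter returns for a uniformly random order. It uses $\sqrt m\,(\log m)^{O(1)}$ tests, which is optimal up to the logarithmic factor, and $m^2(\log m)^{O(1)}$ other gates. If every minimal infeasible subset has at most $k$ members and one test is a Boolean circuit of size $T\ge m$, then such a subset is found, with the same probability, using an expected $(\sqrt k\,T+k^2)(\log m)^{O(1)}$ gates in all. The only assumption on the constraints is that adding more of them cannot restore feasibility.

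*Subject classifications:* Programming, linear: infeasibility analysis. Analysis of algorithms: quantum computation.

---

An infeasible model is usually diagnosed by extracting a few constraints that contradict one another. Each feasibility test along the way is a complete solver run, so the number of tests largely decides the cost. This article reduces that number to nearly its square root on a quantum computer. It also bounds the work between tests, so that the saving appears in the running time.

Chinneck and Dravnieks [7] introduced the deletion filter. Their Theorem 2 guarantees one minimal infeasible set of functional constraints after $m$ tests. The nonnegativity constraints stay in force throughout, and the proof applies equally to integer and nonlinear models.

Gleeson and Ryan [9] obtain a minimal infeasible linear subsystem from one vertex of an alternative polyhedron. Their method reads the coefficients and treats bounds like any other constraint. The functional constraints it returns need not be minimal once all bounds are enforced.

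Junker [11] and Marques-Silva, Janota and Belov [15] reduce the number of tests to $O(k\log(2m/k))$ when minimal sets have at most $k$ members. Related bounds for monotone functions appear in [1, 10]. This order is optimal for classical algorithms. Karp, Upfal and Wigderson [12] use random orders to arrange the tests in $O(\sqrt m)$ parallel rounds, without reducing their worst-case total.

The closest quantum result is due to Belovs [3], following Ambainis and Montanaro [2]. He solves group testing with $O(\sqrt k)$ queries, which covers systems having a *unique* minimal infeasible set. Montanaro and Shao [16] and Ferber and Hardiman [8] apply group testing to hidden graphs of small degree, where conflicts involve only two elements. We know of no published quantum algorithm that improves polynomially on the classical count for arbitrary systems.

Our algorithm borrows Belovs's device of hiding one element among many others in a test. In a general system the hidden constraint interferes with the others. We show that it rarely disturbs a short run of the filter, and we cancel the remaining disturbance by polynomial extrapolation over several runs.

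The argument takes the form of a dual adversary solution [13]. Such solutions ordinarily bound only the number of queries. We build ours from elementary steps that can be compiled into a circuit by the catalyst method of Belovs, Jeffery and Yolcu [4, 5].

Sections 1–3 supply the background and the compiler. Sections 4 and 5 develop the two routines and prove the main results, Theorems 9 and 10. Section 6 gives lower bounds.

## 1. Infeasible Systems and Feasibility Tests

Let $Q$ be an infeasible set of $m$ functional constraints. Background constraints, such as nonnegativity, are always enforced and are feasible on their own.

**DEFINITION.** A set $S\subseteq Q$ is *removable* if $Q\setminus S$ is infeasible. The set $S$ *blocks* $e$ if $S+e$ is not removable. A *minimal IISF* is the complement of a maximal removable set.

Minimal IISFs are the sets returned by the deletion filter. For linear programs they are irreducibly inconsistent sets of functional constraints in the sense of [7]. We use only the fact that $\varnothing$ is removable and that subsets of removable sets are removable.

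**DEFINITION.** The *input* $f$ is the indicator function of the removable sets. A *test* is one application of $|S,b\rangle\mapsto|S,b\oplus f(S)\rangle$.

By adding vacuous constraints, assume that $m\ge4$ is a power of two. Let $\ell$ be the least power of two with $\ell\ge\log_2m$. Both $\widetilde O$ and $\lesssim$ suppress a fixed power of $\ell$. A *$q$-sample* of a set contains each member independently with probability $q$.

## 2. Deletion Filtering in Random Order

Fix a removable set $J$ and a list $L\subseteq Q\setminus J$. Give each $e\in L$ an independent uniform time $t_e\in[0,1]$. The filter starts with $J$ removed, scans $L$ in time order, and drops each constraint that is not blocked by the set removed so far. Write

- $G(J,L)$ for the set of constraints dropped;
- $J_u$ for $J$ together with the constraints dropped by time $u$;
- $X_u=\{e\in L:t_e>u,\ J_u\text{ does not block }e\}$ for the constraints still *live* at time $u$.

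A superscript $-e$ refers to the run with $e$ omitted. Put
$$\kappa(u)=\sum_{e\in L}\Pr[J_u^{-e}\text{ blocks }e].$$
This function is nondecreasing. We call $\kappa=\kappa(1)\le|L|$ the *load* of $(J,L)$.

### 2.1. Theorems and Discussion

**LEMMA 1.** *If $J_1^{-e}$ does not block $e$, then $G(J,L)=G(J,L-e)+e$. In particular, the expected number of constraints retained is at most $\kappa$.*

*Proof.* Compare the two runs step by step. Every subset of $J_1^{-e}+e$ is removable. Hence $e$ is dropped, and so is every constraint dropped in the run without $e$. A constraint blocked in that run remains blocked when $e$ is also removed. ■

Call a random time $\tau$ *spread* if it is independent of the $t_e$, is a multiple of $1/m$, and takes each value with probability at most $2/m$.

**LEMMA 2.**

*(i) The expected load of $(J,\{e:t_e\le v\})$ is $v\kappa(v)$. For $u\le v$, the expected load of $(J_u,\{e\in X_u:t_e\le v\})$ is $(v-u)(\kappa(v)-\kappa(u))$.*

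*(ii) If $\tau\le1$ is spread and $\eta\ge0$ is a multiple of $1/m$ with $\eta\le\tau$ always, then $\mathbb E[\kappa(\tau)-\kappa(\tau-\eta)]\le2\eta\kappa$.*

*Proof.* In (i), the times within either sublist are conditionally independent and uniform. For the second sublist, $e$ contributes when $u<t_e\le v$ and $e$ is blocked by $J_v^{-e}$ but not by $J_u^{-e}$. These last two conditions are independent of $t_e$. The first sublist is treated in the same way.

For (ii), the sum of $\kappa(y)-\kappa(y-\eta)$ over the multiples $y$ of $1/m$ in $[\eta,1]$ telescopes to at most $\eta m\kappa$. ■

## 3. Pairs and Derivations

We obtain the algorithm by rewriting one expression into another and then compiling the rewriting. An operation is *efficient* if a uniform circuit with $\widetilde O(m)$ gates and no tests performs it to any prescribed inverse polynomial accuracy.

**DEFINITION.** A *pair* $(a,b)$ assigns to each input $f$ a real *left* vector $a_f$ and a real *right* vector $b_f$, in a register of $\widetilde O(m)$ qubits. Its *size* at $f$ is $\|a_f\|^2+\|b_f\|^2$.

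A pair can be read as the matrix $\langle a_f,b_g\rangle$, and our notation follows that reading. Sums are direct sums, with the index of the summand stored in a register. Products are tensor products. The multiple $w(a,b)$ is $(\sqrt{|w|}\,a,\ \operatorname{sgn}(w)\sqrt{|w|}\,b)$. An expectation over a random *seed* is the sum weighted by its probabilities.

For any data $\Omega=\Omega(f)$, let $[\Omega]$ be the pair with both vectors equal to $|\Omega(f)\rangle$. Let $1$ be the scalar pair $(1,1)$, and put
$$\Delta(\Omega)=1-[\Omega].$$
For conditions $C,C'$ on $f$, let $[C\mid C']$ be the scalar pair formed by their indicators. None of these vectors has to be easy to prepare.

**DEFINITION.** A *step* replaces $(a,M^{\mathsf T}b)$ by $(Ma,b)$, or conversely. Here $M$ is an efficient orthogonal operator, or a diagonal operator with efficiently computable entries. It does not depend on $f$.

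**DEFINITION.** In a *query pair*, every basis state names a set $S$ and a bit $s$. The vector $a_f$ is supported on states with $f(S)=s$, and $b_f$ on states with $f(S)\ne s$.

**DEFINITION.** A *derivation* is a sequence of steps ending in a query pair. Its *price* at $f$ is the largest size encountered, plus $\sqrt m$ times the final size.

### 3.1. Theorems and Discussion

**LEMMA 3.** *Each of the following rules takes $O(1)$ steps in either direction. No intermediate size exceeds the larger of the initial and final sizes.*

*(R1) Apply the same efficient relabelling of basis states to both sides.*

*(R2) Move an efficiently computable diagonal factor from one side to the other.*

*(R3) For a distribution $\pi$ whose state $\sum_y\sqrt{\pi_y}|y\rangle$ can be prepared efficiently, replace*
$$\Big(\sum_y\sqrt{\pi_y}|y\rangle a,\ \sum_y\sqrt{\pi_y}|y\rangle b^y\Big)\quad\text{by}\quad\Big(a,\ \sum_y\pi_yb^y\Big).$$
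*The same holds with the sides interchanged.*

*Proof.* (R1) and (R2) are single steps. For (R3), undo the preparation on both sides. The left side now has $y=0$, so the projector onto $y=0$ can be moved to the right side. ■

These rules let us introduce or remove a seed on which nothing depends. They let us create or cancel two equal pairs of opposite sign, and expand a sum occurring on one side. Using projectors in (R2), we can discard a part whose two sides have efficiently distinguishable supports. We can also *balance by $\lambda$*, replacing $(a,b)$ by $(\sqrt\lambda\,a,\ b/\sqrt\lambda)$.

Cancellation gives the *chain rule*
$$1\ \longleftrightarrow\ \sum_{i=1}^p[\Omega_1,\dots,\Omega_{i-1}]\,\Delta(\Omega_i)+[\Omega_1,\dots,\Omega_p].\tag{1}$$
It takes $O(1)$ steps with sizes $O(p)$, provided the prefixes are stored so that appending an entry is an efficient relabelling. In particular, $\Delta(\Omega_1,\dots,\Omega_p)$ can be rewritten as the sum over $i$ in (1). For a single bit $z$, expanding both sides of $1$ and cancelling gives
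$$\Delta(z)\ \longleftrightarrow\ [z=1\mid z=0]+[z=0\mid z=1].\tag{2}$$

One derivation may *call* another on a factor of a summand. The call may read its arguments from the seeds and from any accompanying factor $[\Omega]$, since both sides hold the same value $\Omega(f)$. It leaves those registers unchanged. An accompanying factor $[\Omega]$ does not affect the price of the call, and a factor $\Delta(\Omega)$ doubles it. The price of a weighted sum is at most the correspondingly weighted sum of the prices, with weights taken in absolute value.

### 3.2. Time Complexity of a Derivation

The iteration in the next proof, with postponed queries, is that of [4, 5].

**LEMMA 4.** *Suppose $\Delta(\Omega)$ has a derivation with $D$ steps, and let $W\ge1$, with $D$ and $W$ at most polynomial in $m$. There is a circuit with $O(1+DW/\sqrt m)$ tests and $\widetilde O(D^2Wm)$ other gates that outputs $\Omega(f)$ with probability at least $19/20$ whenever the price at $f$ is at most $W$.*

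*Proof.* Let the successive pairs be $(a^0,b^0),\dots,(a^D,b^D)$, evaluated at $f$. Give each step two copies of the register, and form
$$\mathbf a=\bigoplus_{t<D}(a^t\oplus a^{t+1}),\qquad \mathbf b=\bigoplus_{t<D}(b^t\oplus-b^{t+1}).$$

If $a^{t+1}=Ma^t$ and $b^t=M^{\mathsf T}b^{t+1}$, reflection in the graph of $M$ fixes the corresponding part of $\mathbf a$ and negates that of $\mathbf b$. For a reversed step, interchange the two copies. This reflection is efficient. It is $\left(\begin{smallmatrix}0&M^{\mathsf T}\\M&0\end{smallmatrix}\right)$ for orthogonal $M$, and a controlled one-qubit reflection for diagonal $M$.

Swapping the two copies that hold the same intermediate pair also fixes $\mathbf a$ and negates $\mathbf b$ there. On the last copy this effect is produced by $O_f=(-1)^{f(S)\oplus s}$, which costs one test.

Let $V$ consist of all the reflections followed by all the swaps. Write $(\mathbf a+\mathbf b)/2=\xi\oplus v\oplus w$, separating the first copy, the intermediate copies and the last copy. Then
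$$V(\xi\oplus v\oplus w)=\xi'\oplus v\oplus O_fw.$$
By the definition of $\Delta(\Omega)$, the vector $\xi=(a^0+b^0)/2$ is a fixed basis state, and $\xi'=(a^0-b^0)/2$ is a basis state containing $\Omega(f)$. Also $\|v\|^2\le DW$ and $\|w\|^2\le W/\sqrt m$.

Choose powers of two $H\in[\sqrt m,2\sqrt m]$ and $Z\ge\max\{H,10^4(D+2)W\}$, with $Z$ as small as possible. Consider the state consisting of $Z$ copies of $\xi$, one copy of $v$ and $H$ copies of $w$, in direct sum and divided by $\sqrt Z$.

At iteration $i$, apply $V$ to the $i$th copy of $\xi$, to $v$, and to copy $i\bmod H$ of $w$. After every $H$ iterations, one test applies $O_f$ to all copies of $w$ and restores them. After $Z$ iterations, every $\xi$ has become $\xi'$.

The copies of $v$ and $w$ have total norm at most $1/100$. Omitting them from the initial state therefore leaves the final state within $1/50$ of the uniform superposition of the copies of $\xi'$. The circuit makes $Z/H$ tests and $Z$ applications of $V$. ■

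## 4. Status Filtering

We define two mutually recursive derivations. Each receives $(J,L)$, the times, and a parameter $x\le1$ called its *share*. Its *budget* is
$$B=xm+|L|+\kappa/x .$$
The budget depends on $f$ and is used only in the analysis.

FILTER, given in Section 5, starts from $\Delta(G(J,L))$.

STATUS starts from $\Delta(X_\tau\cap P)$, and is given $\tau$, $J_\tau$, $P$ and a parameter $q$. It can compute $J_u$ for $u\le\tau$ from $J_\tau$ and the times. Put
$$\beta=\ell^2,\qquad R=2\beta,\qquad N=2^{10}\ell^6 .$$
Every call to STATUS will satisfy the following conditions:

- $q\le1$ is a power of $1/N$, and $qxm\ge1$;
- $\tau$ is spread, and $q/4\le\tau\le3/4$;
- $P$ is a $q$-sample of $L$, independent of $\tau$ and the times.

### The Status Filtering Algorithm

**DEFINITIONS.** Let $\theta_j=q/(2\ell NR^j)$. Let $h$ be the number of integers $j\ge1$ with $\theta_jxm\ge1$. Then $h\le\ell$.

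1. If $h=0$, let the *record* $\Xi$ be empty and go to Step 5.

2. Introduce a seed $\omega$, in which each $e\in P$ independently
   - joins a set $U$ with probability $1/N$;
   - draws a uniform *scale* $j\in\{1,\dots,\ell\}$;
   - draws a uniform size in $\{0,\dots,\beta\}$, and a uniform set $A(e)\subseteq\{1,\dots,\beta\}$ of *layers* of that size;
   - draws, for every layer, a uniform group number in $\{1,\dots,R^j\}$ and a fresh time.

3. For $j\le h$, *group* $(j,r,\gamma)$ consists of the $e\in U$ with scale $j$, with $r\in A(e)$, and with group number $\gamma$ in layer $r$. Its *start* is $u=\tau-i\theta_j$, where $1\le i\le R$ and $i\equiv\gamma\pmod R$. Its *output* is $G(J_u,X_u\cap\text{group})$, using the fresh times. The record $\Xi$ lists first the sets $X_u\cap U$, for $u=\tau$ and for every start $u$, and then the outputs of all groups.

4. Multiply $\Delta(X_\tau\cap P)$ by the chain rule (1) for the entries of $\Xi$. For an entry $X_u\cap U$, call STATUS with parameter $q/N$ and share $x$. For the output of a group of scale $j$, call FILTER with share $x\theta_j$.

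5. Rewrite the remaining term $\mathbb E_\omega\,\Delta(X_\tau\cap P)[\Xi]$ as a query pair by Lemma 7.

The calls to STATUS meet the three conditions, since each start is a multiple of $1/m$ and is at least $q/4-R\theta_1\ge q/(4N)$. The arguments of each call to FILTER can be read from the earlier entries of $\Xi$. Averaged over $P$ and $\omega$, a group of scale $j$ is a $\theta_j$-sample of $L$.

### 4.1. Theorems and Discussion

Fix $e\in L$ and $j\le h$. Leave $e$ out of $U$, and give it a fresh group number of scale $j$ in every layer. Call a layer *obstructing* if $e$ is blocked by the union of the output of its chosen group and that group's $J_u$.

**LEMMA 5.** *For every input, the probability that $e\in X_\tau$ and at least $\ell$ layers obstruct $e$ is at most $1/m$.*

*Proof.* Condition on $\tau$ and on $t_e>\tau$. Write $\theta=\theta_j$ and $u_i=\tau-i\theta$. Let $\eta_i$ be the probability that $e$ is blocked after a run from $J_{u_i}$ on a fresh $\theta$-sample of $X_{u_i}-e$ in random order. The history up to time $u_i$ determines $\eta_i$.

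Given that history, the actual run from $u_i$ to $u_i+\theta(1-u_i)\le u_{i-1}$ is a run of exactly this kind. So $e$ is unblocked at $u_{i-1}$ with conditional probability at most $1-\eta_i$. Since $(1-\eta)\exp(\eta)\le1$, successive conditioning gives
$$\mathbb E\Big[\mathbf 1(e\in X_\tau)\exp\Big(\sum_{i=1}^R\eta_i\Big)\Big]\le1.\tag{3}$$

Now fix the times as well. The law of $A(y)$ is obtained by drawing a uniform $z_y\in[0,1]$ and including each layer independently with probability $z_y$. Put $p_y=z_y/R^j$ if $y\in U$ has scale $j$, and $p_y=0$ otherwise. For $y\ne e$, the $p_y$ are independent, are at most $1/R$, and have mean $\theta$.

Given the $p_y$, the layers are independent, and a group contains each $y$ independently with probability $p_y$. Let $\delta_i$ be the conditional probability that a group with start $u_i$ blocks $e$. The number $I$ of obstructing layers is then binomial with parameters $\beta$ and $\sum_i\delta_i/R$. Hence
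$$\mathbb E[2^I\mid p]\le\exp\Big(\tfrac12\sum_i\delta_i\Big).\tag{4}$$

We claim that
$$\mathbb E\exp(R\delta_i)\le\exp(2R\eta_i).\tag{5}$$
Let $\varphi(S)$ be the probability that a run from $J_{u_i}$ on $S\cap X_{u_i}$, in random order, leaves $e$ blocked. Generate a group $S$ in two stages. First put $y$ into a set $Y$ with probability $Rp_y$, and then keep each member of $Y$ with probability $1/R$. By Jensen's inequality,
$$\mathbb E\exp(R\delta_i)\le\mathbb E\exp\big(R\,\mathbb E[\varphi(S)\mid Y]\big).$$

Unconditionally, $Y$ is an $R\theta$-sample. It can therefore also be generated by taking $R$ independent $\theta$-samples $S_1,\dots,S_R$ and adding independent elements to their union. Given $Y$, each of these samples has the same law as $S$. A second use of Jensen's inequality bounds the last expression by
$$\mathbb E\exp\big(\varphi(S_1)+\dots+\varphi(S_R)\big)\le(1+2\eta_i)^R.$$
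This proves (5).

Hölder's inequality and (5) give $\mathbb E\exp(\frac12\sum_i\delta_i)\le\exp(\sum_i\eta_i)$. With (3) and (4), this yields $\mathbb E[\mathbf 1(e\in X_\tau)2^I]\le1$. Finally, $2^{-\ell}\le1/m$. ■

The next identity uses square nodes, an idea familiar from dual polynomials for the OR function [17].

**LEMMA 6.** *Let $c_i=2(-1)^{i+1}\binom{2\ell}{\ell+i}\big/\binom{2\ell}{\ell}$, so that $|c_i|\le2$. Suppose vectors $v_A$, indexed by $A\subseteq\{1,\dots,\beta\}$, depend only on the intersection of $A$ with a fixed set of fewer than $\ell$ layers. Then*
$$v_\varnothing=\sum_{i=1}^{\ell}c_i\;\mathbb E_{|A|=i^2}\,v_A .$$

*Proof.* Let the fixed set have $d$ members. A uniform set of size $\alpha$ meets it in a prescribed subset of size $d'$ with probability $(\alpha)_{d'}(\beta-\alpha)_{d-d'}/(\beta)_d$, in falling factorial notation. Thus $F(\alpha)=\mathbb E_{|A|=\alpha}v_A$ is a polynomial of degree less than $\ell$. The $2\ell$th finite difference of $y\mapsto F(y^2)$ vanishes, so
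$$\sum_{i=-\ell}^{\ell}(-1)^i\binom{2\ell}{\ell+i}F(i^2)=0.$$
Solve for $F(0)$. ■

### 4.2. The Price of the Remaining Term

**LEMMA 7.** *Step 5 can be carried out in $O(1)$ steps. For every input its expected price is $\lesssim\sqrt q\,B$.*

*Proof.* There are four parts.

*Isolating one constraint.* Let $P'=\{e\in P:t_e>\tau\}$ and $p=|P'|$. Introduce a uniform order of $P'$, and let $P_s$ be its first $s$ members. Write $z_e=\mathbf 1(e\in X_\tau)$. The chain rule rewrites $\Delta(X_\tau\cap P)$ as
$$\sum_{s<p}[X_\tau\cap P_s]\,\Delta(z_{e'}),$$
where $e'$ is the member following $P_s$.

Introduce a uniform $e\in P'\setminus P_s$. Exchange the positions of $e$ and $e'$ in the order, and store $e'$ in place of $e$. This relabelling is an involution. It gives the average over orders of
$$\sum_{s<p}\frac1{p-s}\,[X_\tau\cap P_s]\sum_{e\in P'\setminus P_s}\Delta(z_e).$$
From now on, the order, $s$ and $[X_\tau\cap P_s]$ are carried along unchanged. They multiply sizes by at most $1+\ln m$.

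Apply (2). Its two terms are mirror images, so we treat only $[z_e=1\mid z_e=0]$. Divide the blocked members of $P'$ into classes. Put $e$ in $K_j$ for the least $j\le h$ such that $J_{\tau-R\theta_j}$ blocks $e$, and in $K_{h+1}$ if there is no such $j$.

We have $\mathbb E|K_1|\le q\kappa$. For $j\ge2$, Lemma 2(ii) gives $\mathbb E|K_j|\le2qR\theta_{j-1}\kappa$. In all cases,
$$\mathbb E|K_j|\lesssim q\kappa/R^j.\tag{6}$$
Expanding the right side by classes leaves the terms
$$\sum_{e\in P'\setminus P_s}\mathbb E_\omega\,[\Xi]\,[e\in X_\tau\mid e\in K_j],\qquad 1\le j\le h+1.\tag{7}$$
All sizes so far are $\lesssim1+|P|$. The same bound holds below until the final balancing of each term. Its expectation is $\lesssim\sqrt q\,B$, because $qxm\ge1$.

*The last class.* For $j=h+1$, attach the set $S=J_\tau+e$ to obtain a query pair. By the choice of $h$, we have $R^{h+1}\gtrsim qxm$. Hence (6) gives $\mathbb E|K_{h+1}|\lesssim\kappa/(xm)$. After balancing by $\lambda=(qm)^{-1/2}$, the expected final size times $\sqrt m$ is
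$$\lesssim\sqrt m\Big(\lambda q|L|+\frac{\kappa}{xm\lambda}\Big)=\sqrt q\,(|L|+\kappa/x).$$

*Extrapolation.* Let $j\le h$. On seeds with $e\in U$, the left record says that $e\in X_\tau$ and the right record says that it is not. Discard these seeds. On the other seeds the record does not depend on the remaining draws of $e$. Remove those draws by (R3), and introduce fresh group numbers of scale $j$ and fresh times for $e$.

Consider the left vector, at an input with $e\in X_\tau$. For a set $A$ of layers, define $v_A$ as follows. Insert $e$ into its chosen group in each layer of $A$, and rerun those groups. If any of these runs retains $e$, put $v_A=0$. Otherwise erase $e$ from their outputs, and let $v_A$ be the basis vector of the resulting record. Thus $v_\varnothing=|\Xi\rangle$.

By Lemma 1, this operation changes nothing in a layer that does not obstruct $e$. So $v_A$ depends only on the obstructing layers in $A$. Write
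$$v_\varnothing=\rho+\sum_{i=1}^{\ell}c_i\,\mathbb E_{|A|=i^2}v_A,\tag{8}$$
and expand the left side accordingly, using (R2) and (R3).

We always have $\|\rho\|\le1+2\ell$. By Lemma 6, $\rho=0$ unless at least $\ell$ layers obstruct $e$. By Lemma 5, the terms containing $\rho$ have expected total squared norm $\lesssim q|L|/m$ on the left. On the right it is $\lesssim q|L|$. Attach $S=J_\tau+e$ and balance by $\sqrt m$. These terms become a query pair of expected price $\lesssim q|L|$.

*Hiding the constraint.* Consider the other terms of (8). Relabel the seed so that $e$ belongs to $U$, with scale $j$, size $i^2$ and $A(e)=A$, keeping its fresh group numbers and times. The weight of the term is the probability of this new seed, multiplied by
$$(N-1)\,\ell\,(\beta+1)\,c_i.$$
This multiplier is $\lesssim1$ in absolute value.

Also relabel the record on both sides. Add $e$ to every set $X_u\cap U$, and to the output of its chosen group in each layer of $A$. Let $\Pi$ project onto the records that contain $e$ in all these places. The right vector is fixed by $\Pi$.

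Let $\Xi$ now denote the true record for the new seed. Since $e\in X_\tau$ implies $e\in X_u$ for all $u\le\tau$, the left vector is exactly $\Pi|\Xi\rangle$. This includes the cases in which the left vector is zero. Move $\Pi$ to the right side by (R2). The left vector becomes $|\Xi\rangle$, which no longer depends on $e$.

Collect the terms according to $i$ and the group $(j,r,\gamma)$ that contains $e$ in the first layer $r$ of $A(e)$. For a given seed there are at most $\ell\beta R^j$ collections. In each one, $e$ ranges with constant weight over a set that is efficiently computable from the seeds.

Apply (R3) with the uniform distribution on this set, followed by (R2). This removes the register holding $e$. On the left there remains one copy of $|\Xi\rangle$. On the right there remains the sum of the altered records, over the members $e$ of the collection that lie in $K_j$. These records are orthogonal, because the entry for time $\tau$ is $(X_\tau\cap U)+e$ and $e\notin X_\tau$.

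Attach the set
$$S=J_u\cup(\text{recorded output of group }(j,r,\gamma)),$$
where $u$ is the start of that group. On the left, $S$ is removable, since it comes from a true run of the filter. On the right, $S$ contains $J_u+e$, where $e\in K_j$ and $u\ge\tau-R\theta_j$. There it is not removable. We have reached a query pair.

Its squared norms are $\lesssim R^j$ on the left and $\lesssim|K_j|$ on the right. Balance by $\lambda=x\sqrt{qm}/R^j$. By (6), the expected final size times $\sqrt m$ is
$$\lesssim\sqrt m\Big(\lambda R^j+\frac{q\kappa}{\lambda R^j}\Big)=\sqrt q\,(xm+\kappa/x).$$

There are at most $\ell+1$ classes. They are processed together, with $j$ held in a register. Adding the contributions proves the lemma. ■

## 5. The Integrated Filtering Algorithm

FILTER divides the run at a random time and uses STATUS to clear the blocked constraints out of the second part. The second part then has a smaller load. In the base case, retaining a constraint is charged more than dropping one, as in Lin and Lin [14].

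### The Integrated Filtering Algorithm

**INPUT:** $J$, $L$, the times, and a share $x$ with $1/(4m)\le x\le1$.

1. If $xm\le1$, expand $\Delta(G(J,L))$ by (1) and (2), one decision at a time in time order. Attach to each term the set that the deletion filter tests at that decision. Balance so that the side on which it is removable has squared norm $1/\sqrt m$, and the other side has squared norm $\sqrt m$. Stop.

2. Otherwise introduce $\tau$, uniform among the multiples of $1/m$ in $[1/4,3/4)$. Put $G_1=G(J,\{e:t_e\le\tau\})$ and $G_2=G(J_\tau,X_\tau)$.

3. Rewrite $\Delta(G(J,L))$, which is a relabelling of $\Delta(G_1,G_2)$, as
$$\Delta(G_1)+[G_1,X_\tau]\,\Delta(G_2)+[G_1]\,\Delta(G_2)\,\Delta(X_\tau).$$

4. On the first term, call FILTER with share $\tau x$. On the second, call FILTER with share $(1-\tau)x$. Rescale the times to $[0,1]$ in both calls. On the factor $\Delta(X_\tau)$ of the third term, call STATUS with $P=L$, $q=1$ and share $x$.

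### 5.1. Theorems and Discussion

Let $d(x)$ be the least integer $d\ge0$ with $(3/4)^dxm\le1$. Then $d(x)\le3\ell$.

**LEMMA 8.** *There is $\Psi=\ell^{O(1)}$ such that, for every input, FILTER has expected price at most $3\Psi(1+d(x))B$, and STATUS has expected price at most $\Psi\sqrt q\,B$.*

*Proof.* Every call to FILTER reduces the share by a factor of at least $4/3$. Consecutive calls to STATUS reduce $q$ by a factor $N$. We may therefore use induction on the recursion, with $\Psi$ a sufficiently large fixed power of $\ell$.

In the base case of FILTER, Lemma 1 bounds the expected price by $O(1+|L|+m\kappa)=O(B)$.

Otherwise, by Lemma 2(i), the two recursive calls to FILTER have expected budgets whose sum, given $\tau$, is at most
$$xm+|L|+\frac{\tau\kappa(\tau)}{\tau x}+\frac{(1-\tau)(\kappa-\kappa(\tau))}{(1-\tau)x}=B.$$
Together they cost at most $3\Psi d(x)B$. The call to STATUS is doubled by $\Delta(G_2)$ and costs at most $2\Psi B$. The rewriting costs $O(1)\le\Psi B$. This proves the first bound, which is never more than $12\ell\Psi B$.

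STATUS makes at most $1+Rh\le4\ell^3$ recursive calls to itself, each doubled by $\Delta(X_\tau\cap P)$. They cost at most
$$8\ell^3\Psi\sqrt{q/N}\,B=\tfrac14\Psi\sqrt q\,B.$$

For a group of scale $j$ with start $u$, the list passed to FILTER is a $\theta_j$-sample of $X_u$. Jointly with $J_u$, it has the law of $\{e\in X_u:t_e\le u+\theta_j(1-u)\}$. Lemma 2 bounds its expected load by
$$\theta_j\,\mathbb E[\kappa(u+\theta_j)-\kappa(u)]\le2\theta_j^2\kappa.$$
Its expected budget, with share $x\theta_j$, is therefore at most $2\theta_jB$. There are $\beta R^j$ groups of scale $j$. After doubling, all these calls cost at most
$$2\cdot12\ell\Psi\sum_{j\le h}\beta R^j\cdot2\theta_jB\le\frac{24\ell^3}{N}\Psi qB\le\tfrac14\Psi\sqrt q\,B.$$

The record has $\lesssim qxm$ entries, which bounds the size used by the chain rule. Together with Lemma 7, this shows that the remaining expected price is $\lesssim\sqrt q\,B$, with an implied factor independent of $\Psi$. Take $\Psi$ to be at least twice that factor. ■

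**THEOREM 9.** *There is a uniform quantum algorithm with the following property. Given tests for any infeasible system of $m$ constraints, it chooses a uniformly random order and, with probability at least $9/10$, returns the minimal IISF that the deletion filter returns for that order. It uses $\widetilde O(\sqrt m)$ tests, $\widetilde O(m^2)$ other gates and $\widetilde O(m)$ qubits.*

*Proof.* Choose the times classically, and take the derivation FILTER with $J=\varnothing$, $L=Q$ and $x=1$. We first check that it is a short sequence of efficient steps.

The recursion has depth $O(\ell^2)$. Give each depth its own registers. Each routine consists of a fixed number of steps before its calls. At each depth, perform the steps of both routines in turn, controlled by a tag saying which routine is active. All calls at one depth are thus processed by the same circuits. Completed query pairs are left unchanged, and the whole derivation has $O(\ell^2)$ steps.

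A seed or record needs only $\ell^{O(1)}$ bits per constraint. In particular, a constraint lies in at most $\beta$ groups, so all group outputs can be stored by recording its decision in each layer.

Store a uniform order as distinct random keys of $O(\ell)$ bits. With a sufficiently large constant, the superposition of distinct keys is within any prescribed inverse polynomial distance of the superposition of independent keys.

Store a time as its first $O(\ell^2)$ binary digits, with such a key to break ties. Every cut point used by the recursion has at most that many digits. Hence this representation gives exactly the same law for all comparisons as real times do.

The other draws are independent across constraints and involve $\ell^{O(1)}$ bits each. A uniform superposition over a set given as a bit vector is prepared by choosing a rank and converting it reversibly into an index. The relabellings and diagonal factors require only sorting, counting, selection and arithmetic on $\ell^{O(1)}$-bit numbers. All these operations take $\widetilde O(m)$ gates.

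The budget is at most $3m$. By Lemma 8 and Markov's inequality, there is $W=\widetilde O(m)$, independent of $f$, such that the price is at most $W$ with probability at least $19/20$. Lemma 4 then computes $G(\varnothing,Q)$ with probability at least $19/20$, within the stated bounds. Return its complement, which is a minimal IISF by Theorem 2 of [7]. ■

### 5.2. Systems Whose Minimal Sets Are Small

The usual halving of blocks, as in [1], replaces $m$ by the size of the answer.

**THEOREM 10.** *Suppose every minimal IISF has at most $k$ members, where $k\le m$ need not be known. A quantum algorithm returns an infeasible set that is a minimal IISF with probability at least $9/10$. For an absolute constant $C$, its expected number of tests is*
$$O\big(\sqrt k\,\log^C(2k)\,\log(2m/k)\big).$$
*It uses $O(m)$ gates to prepare each test, and an expected $\widetilde O(k^2+m)$ further gates.*

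*Proof.* Start with the single block $Q$. At each stage, treat every current block as one constraint and apply Theorem 9. Check with one test that the retained blocks are infeasible together, and keep all blocks if they are not. Then halve every retained block. Stop after filtering blocks of size one.

A successful stage retains at most $k$ blocks. Indeed, their union contains a minimal IISF, and by minimality every retained block meets it.

Let $m_s$ be the number of blocks at stage $s$. Then $m_s\le2^s$. Moreover, $m_s>2^ik$ requires the preceding $i$ stages all to have failed, which has probability at most $10^{-i}$. The expected cost of a stage is therefore within a constant factor of the bound in Theorem 9 for $2k$ constraints.

The bounds for the first $\log_2k$ stages sum geometrically, and $O(\log(2m/k))$ stages remain. The last stage succeeds with probability at least $9/10$. ■

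**COROLLARY 11.** *Suppose also that a Boolean circuit of size $T\ge m$ decides the feasibility of any subset of the constraints. Then a minimal IISF can be found, with probability at least $9/10$, using an expected $\widetilde O(\sqrt k\,T+k^2)$ quantum gates. For a linear program in $n$ variables with $T\ge mn$, this is $\widetilde O(\sqrt{\min(m,n)}\;T)$.*

*Proof.* A test runs the circuit reversibly and then undoes it, using $O(T)$ gates. For a linear program, Theorem 1 of [7] allows $k=\min(m,n+1)$, so $k^2\le2mn$. ■

## 6. Examples and a Comparison with Classical Filtering

The standard group testing example shows that these bounds on the number of tests are nearly best possible, even for linear programs.

**THEOREM 12.** *Let $3\le k\le m$. Consider algorithms that see the constraints only through tests and succeed with probability at least $2/3$. On linear programs whose unique minimal IISF has at most $k$ members, such an algorithm needs $\Omega(\sqrt k)$ tests if it is quantum, and $\Omega(k\log(2m/k))$ tests if it is classical.*

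*Proof.* Take nonnegative variables $y_1,\dots,y_{m-1}$ and the constraints
$$y_i\le0\quad(1\le i<m),\qquad\sum_{i\in Y}y_i\ge1,$$
where $Y$ is a hidden nonempty set of at most $k-1$ indices. The unique minimal IISF consists of the last constraint and those indexed by $Y$.

First let $Y$ be $\{1,\dots,k-1\}$ with at most one index missing. Each test can be simulated by one query asking whether a specified index is the missing one. Unstructured search requires $\Omega(\sqrt k)$ quantum queries [6] and $\Omega(k)$ classical queries.

Next let $Y$ be a uniform set of size $k-1$. For each setting of its random bits, a classical algorithm making $t$ tests has at most $2^t$ possible outputs. Hence $2^t\ge\frac23\binom{m-1}{k-1}$, which gives the remaining classical bound when $k\le m/2$. ■

**Table I. Feasibility tests needed to locate one minimal IISF**

| Method | Systems covered | Tests |
|---|---|---|
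| Deletion filter [7] | all | $m$ |
| Divide and conquer [11, 15] | all | $O(k\log(2m/k))$ |
| Quantum group testing [3], bounded error | unique minimal set | $O(\sqrt k)$ |
| Theorem 9, quantum, bounded error | all | $\widetilde O(\sqrt m)$ |
| Theorem 10, quantum, bounded error | all | expected $O(\sqrt k\log^C(2k)\log(2m/k))$ |

## 7. Conclusions and Future Research

The guarantee of the deletion filter can be obtained, with bounded error, from nearly the square root of its number of tests. Only a polylogarithmic factor separates the upper and lower bounds. When a test costs at least $k^{3/2}$ gates, the additional work affects the total running time by at most another such factor.

The result is asymptotic. The power of the logarithm is large, the tests must run in superposition, and no computational experiments are reported. It remains open whether $O(\sqrt m)$ tests suffice, and whether the additional $\widetilde O(m^2)$ gates can be reduced to $\widetilde O(m^{3/2})$.
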